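\documentclass[final,11pt]{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{remark}{Remark}

\title{Gradient Projection for Quasiconcave Minimization over Nonconvex Sets with Arbitrary Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hager, Phan, and Zhu proved a convergence theorem for the gradient projection algorithm when the objective is concave and the feasible set is compact but possibly nonconvex. We extend it to quasiconcave objectives, the largest class for which it can hold, and we strengthen its conclusion. Every accumulation point is stationary whenever the step lengths are not summable, even if they tend to zero. Suppose in addition that the complement of the feasible set is a finite union of open convex sets, as it is for any finite union of polytopes. Then the whole sequence converges for all step sizes, and its length is bounded in terms of the feasible set alone. For step sizes bounded below, the rate improves from $O(1/K)$ to the optimal $O(1/K^2)$. For a general compact set in $\R^n$, the best rate that is independent of the objective is $K^{-2/(n-1)}$. No smoothness or Kurdyka-\L ojasiewicz inequality is assumed. The main tool is a new length estimate for sequences that move away from the convex hull of their past.
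\end{abstract}

\begin{keywords}
gradient projection, quasiconcave minimization, nonconvex constraints, reverse convex sets, self-contracted curves, sparse principal component analysis
\end{keywords}

\section{Introduction}
Sparse principal component analysis (PCA) looks for a direction of large variance that involves few variables. For a covariance matrix $\Sigma$ and a cardinality $\kappa$, one minimizes $-x\tr\Sigma x$ over
\begin{equation}\label{spca}
\Omega_\kappa=\{x\in\R^n:\ \|x\|=1,\ \|x\|_0\le\kappa\}.
\end{equation}
Some variants have a nonsmooth objective such as $-\|Ax\|_1$, and others replace the Euclidean normalization by a polyhedral one. In each case a concave function $f$ is minimized over a compact nonconvex set $\Omega$ onto which it is easy to project. This suggests the iteration
\begin{equation}\label{gp}
x_{k+1}\in P_\Omega(x_k-s_kg_k),\qquad x_0\in\Omega,
\end{equation}
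where $s_k>0$ and $g_k$ is the gradient of $f$ at $x_k$, or a substitute for it. Progress is measured by the linearized decrease $\gamma_k=g_k\tr(x_k-x_{k+1})$.

Power methods for sparse PCA are developed in \cite{JNRS,LT,YZ}. The iteration (\ref{gp}) is analyzed by Hager, Phan, and Zhu \cite[Thm.~2.6]{HPZ}. For $f$ concave and differentiable and $\Omega$ compact, they show that $f(x_k)$ is nonincreasing and $\gamma_k\to0$, whatever the step sizes. If $s_k\to s^*$, then an accumulation point $x^*$ satisfies $\nabla f(x^*)(y^*-x^*)=0$ for some $y^*\in P_\Omega(x^*-s^*\nabla f(x^*)\tr)$. This carries no information when $s^*=0$. Their proof also gives
\begin{equation}\label{old}
\min_{k<K}\gamma_k\le \frac{f(x_0)-\min_\Omega f}{K}.
\end{equation}

In \cite{ABS} the whole sequence is shown to converge when the gradient is Lipschitz, the steps are short, and a Kurdyka-\L ojasiewicz (KL) inequality holds. In \cite{AK} the KL inequality is applied to the unit-step conditional gradient algorithm for smooth, strongly concave objectives. In \cite{Josz} it yields uniform length bounds and an improved rate for the unconstrained gradient method on definable functions. The inequality can fail even for smooth convex functions \cite{BDLM}. Without it, Olikier and Waldspurger \cite{OW} prove Bouligand stationarity of accumulation points on any closed set, using a line search and a continuous gradient. The work closest to ours is that of Felzenszwalb and Lee \cite{FL}. They allow a nonsmooth concave objective on a Hilbert space, and prove stationarity of accumulation points when $\Omega$ is compact and convex and the $s_k$ are bounded away from $0$ and $\infty$. On convex polyhedra, finite identification of constraints \cite{BM} and finite termination of successive linearization for concave objectives \cite{Mang} are classical.

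The arguments in \cite{HPZ,FL} add up decreases in $f$. Ours use only the order of the values $f(x_k)$, and they lead to the following improvements (Theorem~\ref{main}).
\begin{itemize}
\item Concavity and differentiability are replaced by quasiconcavity. Among differentiable functions, no larger class is possible.
\item Accumulation points are stationary on every compact set, provided only that $\sum s_k\|g_k\|=\infty$. The steps may vanish or be unbounded.
\item On finite unions of polytopes, and more generally on reverse convex sets, the whole sequence converges for all step sizes. Its length has a bound that involves neither $f$ nor the steps, and (\ref{old}) is replaced by $\min_{k<K}s_k\gamma_k=O(1/K^2)$.
\item On every compact set, if $s_k\|g_k\|$ is bounded below, then the best value of $\gamma_k/\|g_k\|$ is $O(K^{-2/(n-1)})$ uniformly in $f$. This order is attained.
\end{itemize}
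The third item does not cover the Euclidean set (\ref{spca}), and we show that its length bound is false there when $\kappa\ge3$. Our constants also grow quickly with the dimension, so (\ref{old}) can be the better estimate for moderate $K$.

Section~\ref{length} proves the geometric estimate on which the analysis rests. Section~\ref{GP} applies it to (\ref{gp}). Section~\ref{examples} gives examples showing that the hypotheses and exponents are sharp.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $\conv$ for the convex hull. The set of points of $\Omega$ nearest to $x$ is $P_\Omega(x)$, and $D$ is the diameter of $\Omega$. A vector $v$ is a proximal normal at $y\in\Omega$ if $y\in P_\Omega(y+tv)$ for some $t>0$. The limiting normal cone $N_\Omega(x)$ consists of the limits of proximal normals at points tending to $x$.

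\section{Length estimate}\label{length}
Manselli and Pucci \cite{MP} bounded the length of steepest descent curves of quasiconvex functions by following the mean width of a convex hull. Their method underlies the theory of self-contracted curves \cite{DDDL}. It is extended in \cite{DDD} to allow a tolerance that is small in terms of the dimension, while \cite{ST} treats other norms by induction on the dimension. We also use a mean width and an induction. The features that appear to be new are that the constant $\eta$ below can be arbitrarily small, and that each point is compared only with earlier points carrying the same label.

Consider points $x_0,\dots,x_K\in\R^n$ and positive numbers $\ell_k\ge\|x_{k+1}-x_k\|$. Each step $k<K$ has a label $i(k)\in\{1,\dots,q\}$. Given nonempty finite sets $H_0^1,\dots,H_0^q\subset\R^n$, put
\[
H_k^i=H_0^i\cup\{x_{m+1}:\ m<k,\ i(m)=i\}.
\]

\begin{lemma}\label{len}
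Let $0<\eta\le1$. Suppose that for each $k<K$ there is a unit vector $a_k$ with
\begin{equation}\label{away}
a_k\tr(x_{k+1}-y)\ge\eta\ell_k\quad\mbox{for all }y\in H_k^{i(k)}.
\end{equation}
Then
\begin{equation}\label{lenbound}
\max_{k<K}\ \dist\big(x_{k+1},\conv H_0^{i(k)}\big)\ \ge\ c(n,q,\eta)\sum_{k<K}\ell_k ,
\end{equation}
where $c(n,q,\eta)=c_{nq}>0$ is given by the recursion
\[
c_0=\frac\eta2,\qquad c_r=\frac{c_{r-1}}{6q+2}\left(\frac{c_{r-1}^2}{24n}\right)^n .
\]
\end{lemma}

\begin{proof}
Let $h_k^i(a)=\max\{a\tr y: y\in H_k^i\}$, which is convex in $a$ and nondecreasing in $k$. For $j\le k$ define
\begin{align*}
L(j,k)&=\ell_j+\dots+\ell_{k-1},\\
A^i(j,k)&=\conv\big(\{0\}\cup\{a_m:\ j\le m<k,\ i(m)=i\}\big),\\
G(j,k)&=\max_i\ \max\{h_k^i(a)-h_j^i(a):\ a\in A^i(j,k)\}.
\end{align*}
Enlarging the interval $[j,k]$ does not decrease $G$, and (\ref{away}) gives $G(k,k+1)\ge\eta\ell_k$. The sets $A^i$ lie in the unit ball, so $G(0,K)$ is at most the left side of (\ref{lenbound}). It therefore suffices to prove the following statement for $r=nq$, where we can take every $V_i$ to be $\R^n$.
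\smallskip

$(S_r)$ \ Let $j_0<k_0$, and let $V_1,\dots,V_q$ be subspaces of $\R^n$ whose dimensions sum to $r$. If $\dist(a_m,V_{i(m)})\le c_r$ for $j_0\le m<k_0$, then $G(j_0,k_0)\ge c_rL(j_0,k_0)$.
\smallskip

Statement $(S_0)$ is vacuous since $c_0<1$. Assume $(S_{r-1})$ and the hypothesis of $(S_r)$, and write
\[
c=c_{r-1}\le\frac\eta2,\qquad b=\frac c2\left(\frac{c^2}{24n}\right)^n,\qquad \delta=c_r=\frac b{3q+1}\le\frac c2 .
\]
Labels with $V_i=\{0\}$ do not occur between $j_0$ and $k_0$, and we ignore them.

{\em Step 1. A monotone potential.} Let $\pi_i$ be the orthogonal projection onto $V_i$. Let $\mu_i$ be Lebesgue measure on $V_i$, scaled so that the unit ball has measure one. Put $A^i=A^i(j_0,k_0)$. By convexity, $\|a-\pi_ia\|\le\delta$ for all $a\in A^i$. For $v\in\pi_iA^i$ and $j_0\le k\le k_0$, define
\[
\psi_k^i(v)=\min\{h_k^i(a)-(a-v)\tr x_k:\ a\in A^i,\ \pi_ia=v\}+\delta L(j_0,k).
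\]
This is a bounded convex function of $v$. Set
\[
W_k=\sum_i\int_{\pi_iA^i}\psi_k^i\,d\mu_i .
\]
Since $|(a-v)\tr(x_k-x_j)|\le\delta L(j,k)$, each $\psi_k^i(v)$ is nondecreasing in $k$. Inserting the minimizer for $j_0$ into the formula for $k_0$, we obtain
\begin{equation}\label{Wtop}
W_{k_0}-W_{j_0}\le q\big(G(j_0,k_0)+2\delta L(j_0,k_0)\big).
\end{equation}

{\em Step 2. Growth of the potential.} Fix $j$ with $j_0\le j<k_0$. Let $k$ be the largest index in $(j,k_0]$ with $G(j,k)\ge cL(j,k)$. There is one, since $j+1$ qualifies. We claim that
\begin{equation}\label{Wgrow}
W_k-W_j\ge bL(j,k)\quad\mbox{if }k<k_0.
\end{equation}
Suppose that $k<k_0$, and write $L=L(j,k)$. By the maximality of $k$,
\begin{equation}\label{fail}
\eta\ell_k\le G(j,k+1)<cL(j,k+1).
\end{equation}
As $c\le\eta/2$, this implies $L(j,k+1)\le2L$. Since $G(j,k)\ge cL$, there are a label $i$, a vector $e\in A^i(j,k)$, and a point $z\in H_k^i$ among $x_{j+1},\dots,x_k$ for which the convex function
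\[
\phi(a)=h_j^i(a)-a\tr z
\]
satisfies $\phi(e)\le-cL$. If $j\le m\le k$ and $i(m)=i$, then (\ref{away}) gives $\phi(a_m)\le a_m\tr(x_{m+1}-z)\le2L$. Hence $\phi\le2L$ on $A'=A^i(j,k+1)$, and by convexity
\begin{equation}\label{deep}
\phi\le-cL/2\quad\mbox{on }A''=(1-c/6)e+(c/6)A'\subset A^i .
\end{equation}

Next we bound the measure of $\pi_iA''$ from below. Let $d=\dim V_i$, and let $V'\subset V_i$ be any subspace of dimension $d-1$. Some vector $\pi_ia_m$ with $j\le m\le k$ and $i(m)=i$ lies at distance greater than $c/2$ from $V'$. Otherwise all these $a_m$ would be within $c/2+\delta\le c$ of $V'$, and $(S_{r-1})$, with $V'$ in place of $V_i$, would contradict (\ref{fail}). We can therefore choose $d$ vectors in $\pi_iA'$, each at distance greater than $c/2$ from the span of its predecessors. Together with $0$ they are the vertices of a simplex of volume at least $(c/2)^d/d!$. The unit ball of $V_i$ has volume at most $2^d$, so
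\begin{equation}\label{vol}
\mu_i(\pi_iA'')\ge\frac{(c/6)^d(c/4)^d}{d!}\ge\left(\frac{c^2}{24n}\right)^n .
\end{equation}

Let $v\in\pi_iA''$. From (\ref{deep}) and from $z\in H_k^i$, respectively, we have
\begin{align*}
\psi_j^i(v)&\le v\tr z+\delta\|z-x_j\|-cL/2+\delta L(j_0,j),\\
\psi_k^i(v)&\ge v\tr z-\delta\|z-x_k\|+\delta L(j_0,k).
\end{align*}
Since $\|z-x_j\|+\|z-x_k\|\le L$, it follows that $\psi_k^i(v)-\psi_j^i(v)\ge cL/2$. All the integrands in $W$ are nondecreasing in $k$, so (\ref{vol}) yields (\ref{Wgrow}).

{\em Step 3. Summation.} Start at $j=j_0$, and replace $j$ by the index $k$ of Step~2 as long as $k<k_0$. The process ends at some $j_1$ with $G(j_1,k_0)\ge cL(j_1,k_0)$. Thus $bL(j_1,k_0)\le G(j_0,k_0)$, while $bL(j_0,j_1)\le W_{k_0}-W_{j_0}$ by (\ref{Wgrow}). Adding these inequalities and using (\ref{Wtop}) gives
\[
bL(j_0,k_0)\le(q+1)G(j_0,k_0)+2q\delta L(j_0,k_0).
\]
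Because $b-2q\delta=(q+1)\delta$, this is $(S_r)$.
\end{proof}

\section{Gradient projection algorithm}\label{GP}
From now on, $\Omega\subset\R^n$ is nonempty and compact, and $f:\R^n\to\R$ is quasiconcave. That is, each set $\{y:f(y)\ge\alpha\}$ is convex. In (\ref{gp}) we allow any $g_k$ such that
\begin{equation}\label{cut}
g_k\tr(y-x_k)\ge0\quad\mbox{whenever }f(y)\ge f(x_k).
\end{equation}
A supergradient of a concave function has this property. So does the gradient of a quasiconcave function \cite{AE}, because $f\ge f(x_k)$ on the segment from $x_k$ to $y$. In general, a supporting hyperplane provides a nonzero $g_k$ unless $x_k$ is an unconstrained local minimizer of $f$. If $g_k=0$, then $x_k$ is a fixed point and the algorithm stops, so we assume that $g_k\ne0$ for all $k$. Define
\[
d_k=x_{k+1}-x_k,\qquad u_k=-g_k/\|g_k\|,\qquad t_k=s_k\|g_k\|,
\]
\[
\rho_k=u_k\tr d_k=\gamma_k/\|g_k\|,\qquad v_k=u_k-d_k/t_k .
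\]
The point being projected is $x_k+t_ku_k=x_{k+1}+t_kv_k$. Hence $v_k$ is a proximal normal at $x_{k+1}$, and $\|v_k\|\le1$.

We begin with the properties of a single step.

\begin{lemma}\label{descent}
We have $\|d_k\|^2\le2t_k\rho_k=2s_k\gamma_k$, and $f(x_{k+1})<f(x_k)$ unless $d_k=0$. Moreover,
\begin{align}
u_k\tr(y-x_k)&\le\rho_k+\|y-x_k\|^2/(2t_k)&&\mbox{for all }y\in\Omega,\label{model}\\
v_k\tr(y-x_{k+1})&\le\|y-x_{k+1}\|^2/(2t_k)&&\mbox{for all }y\in\Omega,\label{normal}\\
u_k\tr(x_{k+1}-x_j)&\ge\rho_k&&\mbox{for all }j\le k.\label{past}
\end{align}
\end{lemma}

\begin{proof}
No $y\in\Omega$ is closer to $x_k+t_ku_k$ than $x_{k+1}$ is. Expanding the squared distances about $x_{k+1}$ gives (\ref{normal}). Expanding them about $x_k$ gives
\[
u_k\tr(y-x_k)-\|y-x_k\|^2/(2t_k)\le\rho_k-\|d_k\|^2/(2t_k).
\]
This implies (\ref{model}), and $y=x_k$ gives the bound on $\|d_k\|$. If $d_k\ne0$, then $g_k\tr d_k<0$, so $f(x_{k+1})<f(x_k)$ by (\ref{cut}). Consequently $f(x_j)\ge f(x_k)$ for $j\le k$. By (\ref{cut}), $u_k\tr(x_k-x_j)\ge0$, which is (\ref{past}).
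\end{proof}

The next lemma counts the steps with a large value of $\rho_k$. The idea of packing points together with their normals goes back to Dudley \cite{Dudley}.

\begin{lemma}\label{pack}
If $n\ge2$ and $t_k\ge\tau>0$ for all $k$, then for each $\epsilon>0$ at most $C\epsilon^{-(n-1)/2}$ indices satisfy $\rho_k\ge\epsilon$. The constant $C$ depends only on $n$, $D$, and $\tau$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. By (\ref{past}), the points $x_{k+1}$ with $\rho_k\ge1/256$ are $1/256$-separated, so their number is bounded in terms of $n$ and $D$. Also $\rho_k\le D$. After summing a geometric series, it is enough to count the indices with $\epsilon\le\rho_k<2\epsilon$, where $\epsilon\le1/256$. Only these indices are considered below. Put $\sigma=2\sqrt\epsilon\le1/8$. Lemma~\ref{descent} gives $\|u_k-v_k\|\le\sigma$.

For $j<k$ let $\Delta=x_{k+1}-x_{j+1}$. By (\ref{past}) and (\ref{normal}),
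\[
\sigma^2/4\le u_k\tr\Delta\le\|\Delta\|\big(\|u_k-u_j\|+\sigma+\|\Delta\|/2\big).
\]
Hence the pairs $(x_{k+1},u_k)\in\R^{2n}$ are $\sigma/6$-separated.

Let $w_k=2x_{k+1}+v_k$. Two applications of (\ref{normal}) give $(v_k-v_j)\tr\Delta\ge-\|\Delta\|^2$, so $(w_k-w_j)\tr\Delta\ge\|\Delta\|^2$. Therefore
\begin{equation}\label{lip}
\|\Delta\|\le\|w_k-w_j\|,\qquad\|v_k-v_j\|\le3\|w_k-w_j\|.
\end{equation}
Also $v_j\tr(v_k-v_j)\le\|v_j\|(1-\|v_j\|)\le\sigma$. With (\ref{normal}), this yields
\begin{equation}\label{flat}
v_j\tr(w_k-w_j)\le\|w_k-w_j\|^2+\sigma ,
\end{equation}
and the same holds with $j$ and $k$ interchanged.

Divide the indices into groups, whose number depends only on $n$ and $D$, as follows. Within a group, the $w_k$ are within $1/4$ of each other, and the $u_k$ are within $1/8$ of one unit vector $e$. Then $\|v_k-e\|\le1/4$, and (\ref{flat}) gives $|e\tr(w_k-w_j)|\le\frac12\|w_k-w_j\|+\sigma$. If $\pi$ is the projection onto $e^\perp$, it follows that
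\[
\|w_k-w_j\|\le2\|\pi w_k-\pi w_j\|+2\sigma .
\]
The points $\pi w_k$ of a group can be covered by $O(\sigma^{1-n})$ sets of diameter $\sigma$. By (\ref{lip}), the pairs $(x_{k+1},u_k)$ belonging to one such set are within $18\sigma$ of each other. Since they are $\sigma/6$-separated, their number is bounded in terms of $n$.
\end{proof}

We call $\Omega$ {\em reverse convex} if its complement is a finite union $U_1\cup\dots\cup U_p$ of open convex sets. This class contains the polytopes and is closed under finite unions. In particular, it contains the sparse sets obtained from (\ref{spca}) by using the $l_1$ or $l_\infty$ norm. It is also closed under removal of an arbitrary open convex set, so its members need not be semialgebraic or definable. The {\em label} of $x\in\Omega$ is $\{i:x\in\overline U_i\}$, and $q\le2^p$ denotes the number of labels that occur in $\Omega$. Step $k$ receives the label of $x_{k+1}$.

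The following property links these sets to Lemma~\ref{len}.

\begin{lemma}\label{label}
If $\Omega$ is reverse convex and steps $j<k$ have the same label, then
\begin{equation}\label{same}
d_k\tr(x_{k+1}-x_{j+1})\ \ge\ t_ku_k\tr(x_{k+1}-x_{j+1})\ \ge\ s_k\gamma_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=x_{k+1}+\theta(x_{k+1}-x_{j+1})$ with $\theta>0$ small. If $i$ is not in the common label, then $y\notin U_i$. If $i$ is in the label, then again $y\notin U_i$. Otherwise $x_{k+1}$ would be a proper convex combination of $y\in U_i$ and $x_{j+1}\in\overline U_i$, and so would belong to $U_i$. Thus $y\in\Omega$. Substituting $y$ in (\ref{normal}), dividing by $\theta$, and letting $\theta\to0$ gives $v_k\tr(x_{k+1}-x_{j+1})\le0$. This is the first inequality. The second is (\ref{past}).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $f$ be quasiconcave, let $\Omega$ be nonempty and compact, and let $x_k$ be generated by $(\ref{gp})$ and $(\ref{cut})$ with arbitrary $s_k>0$.
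\begin{itemize}
\item[{\rm(a)}] We have $f(x_{k+1})<f(x_k)$ unless $x_{k+1}=x_k$, and $\rho_k\to0$. If $(x_k,u_k,t_k)$ tends to $(x^*,u^*,t^*)$ along a subsequence, where $t^*\le\infty$, then $x^*\in P_\Omega(x^*+tu^*)$ for every finite $t\in[0,t^*]$.
\item[{\rm(b)}] If $\sum t_k=\infty$, then for every accumulation point $x^*$ there is a subsequence along which $(x_k,u_k)\to(x^*,u^*)$ with $u^*\in N_\Omega(x^*)$.
\item[{\rm(c)}] If $n\ge2$ and $t_k\ge\tau>0$, then
\[
\min_{k<K}\rho_k\le C(n,D,\tau)\,K^{-2/(n-1)} .
\]
If also $n=2$, $f$ is continuous, and the $t_k$ are bounded, then $x_k$ converges.
\item[{\rm(d)}] If $\Omega$ is reverse convex with $q$ labels, then $x_k$ converges, and for $K\ge2q$,
\[
\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C(n,q)\,D,\qquad
\min_{k<K}s_k\gamma_k\le\frac{C(n,q)\,D^2}{K^2}.
\]
If also $f$ is continuous and $\sum t_k=\infty$, then a fixed point is reached: $x_{k+1}=x_k$ for some $k$.
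\end{itemize}
\end{theorem}

\begin{proof}
(a) Descent is part of Lemma~\ref{descent}. By (\ref{past}), $x_{k+1}$ is at distance at least $\rho_k$ from every earlier iterate. A compact set has no infinite $\epsilon$-separated subset, so $\rho_k\to0$. If $0<t\le t^*$, then passing to the limit in (\ref{model}) gives $u^{*{\sf T}}(y-x^*)\le\|y-x^*\|^2/(2t)$ for all $y\in\Omega$. This says that $x^*\in P_\Omega(x^*+tu^*)$. The case $t=0$ is trivial.

(b) We first show that there is a subsequence along which $x_k\to x^*$ and $\|d_k\|/t_k\to0$. If not, there are $\epsilon\in(0,1)$ and $k_0$ such that $\|d_k\|\ge\epsilon t_k$ whenever $k\ge k_0$ and $\|x_k-x^*\|\le2\epsilon$. For these $k$, Lemma~\ref{descent} gives
\begin{equation}\label{steep}
\rho_k\ge(\epsilon/2)\|d_k\|>0 .
\end{equation}
Take any $j\ge k_0$ with $\|x_j-x^*\|\le\epsilon$. Let $K$ be the first index for which $\|d_j\|+\dots+\|d_{K-1}\|>\epsilon$. It exists, since otherwise all later iterates would stay within $2\epsilon$ of $x^*$, and we would have $\sum_{k\ge j}t_k\le1$. Then (\ref{steep}) holds for $j\le k<K$.

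By (\ref{past}), Lemma~\ref{len} applies to $x_j,\dots,x_K$ with one label, initial set $\{x_0,\dots,x_j\}$, $a_k=u_k$, $\ell_k=\|d_k\|$, and $\eta=\epsilon/2$. Hence some later iterate is at distance at least $\epsilon\,c(n,1,\epsilon/2)$ from each of $x_0,\dots,x_j$. Since $j$ can be arbitrarily large, repeating the argument produces an infinite separated subset of $\Omega$, which is impossible.

Refine the subsequence so that $u_k\to u^*$ and $t_k\to t^*\in[0,\infty]$. If $t^*>0$, then $u^*$ is a proximal normal at $x^*$ by (a). If $t^*=0$, then $x_{k+1}\to x^*$ and $v_k\to u^*$. In both cases $u^*\in N_\Omega(x^*)$.

(c) The rate follows from Lemma~\ref{pack}. Now make the additional assumptions. By (a) and Lemma~\ref{descent}, $d_k\to0$ and $u_k-v_k\to0$. In particular, the set $Z\subset\Omega$ of accumulation points is connected. Suppose that $Z$ has more than one point, and let $f^*=\lim f(x_k)$. Infinitely many steps are nonzero, so all the iterates lie in the open convex set $U=\{y:f(y)>f^*\}$. Continuity gives $Z\subset\partial U$. Since $\partial U$ is a one-dimensional manifold, $Z$ contains an open arc. Thus there are $x^*\in Z$ and $\theta\in(0,\tau]$ such that every point of $\partial U$ within $2\theta$ of $x^*$ belongs to $\Omega$.

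Let $(x_k,u_k)\to(x^*,u^*)$ along a subsequence. By (\ref{cut}), $u^{*{\sf T}}(y-x^*)\le0$ for all $y\in U$. For large $k$ in the subsequence, the segment from $x_{k+1}$ to $x_{k+1}+\theta v_k$ therefore starts in $U$, ends outside $U$, and stays within $2\theta$ of $x^*$. It contains a point of $\Omega$ other than $x_{k+1}$. That point is closer to $x_{k+1}+t_kv_k$ than $x_{k+1}$ is, contrary to (\ref{gp}).

(d) Let $\ell_k=\sqrt{2s_k\gamma_k}\ge\|d_k\|$. Steps with $d_k=0$ have $\ell_k=0$, and we delete them when estimating sums. Among the remaining steps, let $E$ consist of the first step of each label. Then $|E|\le q$, and the steps outside $E$ form at most $q$ consecutive blocks. If $j<k$ have the same label and $a_k=d_k/\|d_k\|$, then Lemma~\ref{label} gives
\[
a_k\tr(x_{k+1}-x_{j+1})\ge\frac{\ell_k^2}{2\|d_k\|}\ge\frac{\ell_k}2 .
\]
Apply Lemma~\ref{len} with $\eta=1/2$ to any finite initial part of a block. For $H_0^i$, take the points $x_{j+1}$ produced by steps of label $i$ before the block. If there are none, then label $i$ does not occur in the block and $H_0^i$ can be chosen arbitrarily. The left side of (\ref{lenbound}) is at most $D$, so
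\begin{equation}\label{sum}
\sum_{k\notin E}\sqrt{2s_k\gamma_k}\le\frac{qD}{c(n,q,1/2)} .
\end{equation}
Each step in $E$ has length at most $D$. This proves the length bound, and hence convergence. When $K\ge2q$, at least $K/2$ of the indices $k<K$ lie outside $E$, so (\ref{sum}) also gives the rate.

Finally, let $f$ be continuous and suppose that $d_k\ne0$ for all $k$. Choose $\sigma>0$ so that for each $j\in E$ we have $f>f(x_{j+2})$ on the closed ball of radius $\sigma$ about $x_{j+1}$. For large $k$, let $j\in E$ have the same label as $k$. Taking $y=x_{j+1}+\sigma u_k$ in (\ref{cut}) gives $u_k\tr(x_k-x_{j+1})\ge\sigma$. Then (\ref{same}) yields $D\|d_k\|\ge\sigma t_k$. By the length bound, $\sum t_k<\infty$.
\end{proof}

The corollary below restates (a) and (b) in terms of gradients. It contains \cite[Thm.~2.6]{HPZ}, with $y^*=x^*$, and it supplies a conclusion in the case $s^*=0$.

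\begin{corollary}
Suppose that $f$ is concave and the $g_k$ are supergradients, or that $f$ is quasiconcave and continuously differentiable and the $g_k$ are gradients. Then $\gamma_k\to0$. Let $x^*$ be an accumulation point. If $s_k\to s^*<\infty$, then $x^*\in P_\Omega(x^*-s^*g^*)$ for some (super)gradient $g^*$ at $x^*$. If $\sum s_k=\infty$, then $-g^*\in N_\Omega(x^*)$ for some (super)gradient $g^*$ at $x^*$.
\end{corollary}

\begin{proof}
The $g_k$ are bounded, and any limit of $g_k$ along a subsequence with $x_k\to x^*$ is a (super)gradient at $x^*$. Since $-g_k=\|g_k\|u_k$, the first two assertions follow from (a). The third follows from (b) when $\sum t_k=\infty$. If $\sum t_k<\infty$, then $x_k\to x^*$ because $\|d_k\|\le2t_k$. In that case $\sum s_k=\infty$ forces $\liminf\|g_k\|=0$, and we take $g^*=0$.
\end{proof}

The constant in (d) is very large. When $f$ is concave, the rate can be obtained directly from Lemma~\ref{label}, with a much smaller constant.

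\begin{proposition}\label{explicit}
Suppose that $f$ is concave, the $g_k$ are supergradients, $s_k\ge s>0$, and $\Omega$ is reverse convex with $q$ labels. Then for $K>q$,
\[
\min_{k<K}\gamma_k\le\frac{9q^2D^2}{sK^2}.
\]
\end{proposition}

\begin{proof}
Let $\gamma$ be the minimum, and assume that $\gamma>0$. There are steps $k_0<\dots<k_m<K$ with a common label, where $m+1\ge K/q>1$. Put $S_i=\gamma_{k_1}+\dots+\gamma_{k_i}$. Concavity gives $f(x_j)-f(x_{j+1})\ge\gamma_j$ for all $j$. Hence, for $k=k_i$ with $i\ge1$,
\[
-g_k\tr(x_{k+1}-x_{k_0+1})\ge\gamma_k+f(x_{k_0+1})-f(x_k)\ge S_i .
\]
By (\ref{same}), $s_kS_i\le D\|d_k\|\le D\sqrt{2s_k\gamma_k}$. Thus $\gamma_{k_i}\ge\beta S_i^2$, where $\beta=s/(2D^2)$. It follows that $1/S_m\ge\beta$, and that $1/S_{i-1}-1/S_i\ge\beta$ for $2\le i\le m$. Summing gives
\[
\frac1{i\gamma}\ge\frac1{S_i}\ge(m+1-i)\beta .
\]
For $i=\lceil m/2\rceil$ we have $i(m+1-i)\ge2(m+1)^2/9$, which gives the result.
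\end{proof}

\begin{remark}
For concave $f$ and supergradients $g_k$, we have $D\|g_k\|\ge f(x_0)-f(x_k)$. So $\|g_k\|$ is bounded away from $0$ and $\infty$ after the first nonzero step. By (c), if $n=2$ and the step size is constant, then the iterates converge and $\min_{k<K}\gamma_k=O(1/K^2)$ on every compact set.
\end{remark}

\begin{remark}
Lemma~\ref{len} also gives a rate for vanishing steps. Let $\epsilon=\min_{k<K}\|d_k\|/t_k\le2$. If $\epsilon>0$, then (\ref{steep}) holds for all $k<K$, so $\epsilon\sum_{k<K}t_k\le D/c(n,1,\epsilon/2)$. The recursion shows that $c(n,1,\eta)$ is a multiple of $\eta^P$ with $P=(2n+1)^n$. Therefore
\[
\min_{k<K}\ \dist\big(u_k,N_\Omega(x_{k+1})\big)\le\epsilon\le C(n)\left(\frac D{t_0+\dots+t_{K-1}}\right)^{1/(P+1)} .
\]
\end{remark}

\section{Worst-case examples}\label{examples}
We now test the hypotheses and the exponents of Theorem~\ref{main}.

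\subsection*{Objectives that are not quasiconcave}
Let $f$ be differentiable and not quasiconcave. Then there is a segment $[a,b]$ containing a point $z$ with $f(z)<\alpha=\min\{f(a),f(b)\}$. Let $a'$ be the point of $[a,z]$ nearest to $z$ at which $f=\alpha$. The mean value theorem gives $x$ between $a'$ and $z$ with $\nabla f(x)(b-x)<0$, and $f(x)<\alpha\le f(b)$. Take $\Omega=[x,b]$ and $x_0=x$. For large $s_0$ we obtain $x_1=b$, so the objective increases. Hence gradient projection is a descent method for all compact sets and all step sizes exactly when $f$ is quasiconcave.

\subsection*{Linear objectives on an interval}
Let $\Omega=[0,D]$, $x_0=0$, $s_k=s$, and $f(x)=-Dx/(sK)$. Then $\gamma_k=D^2/(sK^2)$ for every $k<K$. Thus the dependence on $K$, $s$, and $D$ in Theorem~\ref{main}(d) and Proposition~\ref{explicit} is optimal. If instead $f(x)=-x$ and $\sum s_k<D$, then the iterates converge to a nonstationary point. So the condition $\sum t_k=\infty$ cannot be omitted from (b).

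\subsection*{The sparse PCA set}
The last example reverses a nearest neighbor tour of points on a sphere. A concave function is then fitted to the tour as a minimum of affine functions, as in Afriat's construction of utility functions \cite{Afriat}.

\begin{proposition}\label{lower}
Let $\Omega=\Omega_\kappa$ with $2\le\kappa\le n$. There is $c>0$, depending only on $\kappa$, with the following property. For any $K\ge1$, $\tau>0$, and $s_0,\dots,s_{K-1}>0$, there are a $C^\infty$ concave function $f$ and a point $x_0\in\Omega$ such that
\[
t_k\ge\tau,\qquad\rho_k\ge cK^{-2/(\kappa-1)},\qquad\|d_k\|\ge cK^{-1/(\kappa-1)}\qquad\mbox{for all }k<K .
\]
\end{proposition}

\begin{proof}
On the unit sphere of the first $\kappa$ coordinates, choose $K+1$ points at mutual distances at least $\sigma=c'K^{-1/(\kappa-1)}$, where $c'>0$ depends only on $\kappa$. After a small perturbation and a decrease of $c'$, all these distances are distinct. Let $z_K$ be any of the points. For $k=K-1,\dots,0$, let $z_k$ be the unused point nearest to $z_{k+1}$. Then
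\begin{equation}\label{tour}
z_{k+1}\tr(z_k-z_j)>0\quad\mbox{for }j<k<K .
\end{equation}

For $k=0,\dots,K-1$ in turn, define
\[
l_k(x)=b_k-\lambda_kz_{k+1}\tr(x-z_k)
\]
as follows. First choose $b_k$ smaller than $l_j(z_k)$ for all $j<k$. Then choose $\lambda_k>0$ so large that $l_k(z_j)>b_j$ for all $j<k$, which is possible by (\ref{tour}). The concave function $\min_kl_k$ equals $l_k$ near $z_k$. Convolution with a smooth, even probability density of small support gives a $C^\infty$ concave function $f_1$ with the same property.

Let $f=Mf_1$ and $x_0=z_0$. Suppose that $x_k$ is near $z_k$ and is supported on the first $\kappa$ coordinates. Then
\[
x_k-s_kg_k=x_k+s_kM\lambda_kz_{k+1}
\]
is supported on the same coordinates, so for large $M$ its normalization is its only projection onto $\Omega_\kappa$. By induction, $x_k\to z_k$ for $k\le K$ as $M\to\infty$. For $k<K$ it follows that $t_k\to\infty$, $\|d_k\|\to\|z_{k+1}-z_k\|\ge\sigma$, and
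\[
\rho_k\to z_{k+1}\tr(z_{k+1}-z_k)=\|z_{k+1}-z_k\|^2/2\ge\sigma^2/2 .
\]
Any sufficiently large $M$ gives the result.
\end{proof}

With $\kappa=n$, Proposition~\ref{lower} shows that the rate in Theorem~\ref{main}(c) is exact up to a constant, even for smooth concave objectives. With $\kappa\ge3$, the first $K$ steps have total length at least $cK^{1-1/(\kappa-1)}$, which is unbounded. Hence the length bound in (d) does not extend to all compact sets.

\section{Conclusion}
The convergence theorem of \cite{HPZ} was extended to all quasiconcave objectives, and stationarity of accumulation points was obtained for all nonsummable step lengths. Neither hypothesis can be dropped. On reverse convex sets, which include the finite unions of polytopes, the iterates were shown to have bounded length uniformly over objectives and step sizes, and the rate improved from $1/K$ to $1/K^2$. On general compact sets, the best rate that holds uniformly over objectives was found to be $K^{-2/(n-1)}$. The constant in Lemma~\ref{len} is probably far from optimal, and its true dependence on $n$, $q$, and $\eta$ remains open.

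\begin{thebibliography}{99}

\bibitem{Afriat} {\sc S. N. Afriat}, {\em The construction of utility functions from expenditure data}, Internat. Econom. Rev., 8 (1967), pp.~67--77.

\bibitem{AK} {\sc F. S. Aktas and C. Kroer}, {\em Strongly convex maximization via the Frank-Wolfe algorithm with the Kurdyka-\L ojasiewicz inequality}, arXiv:2505.00221, 2025.

\bibitem{AE} {\sc K. J. Arrow and A. C. Enthoven}, {\em Quasi-concave programming}, Econometrica, 29 (1961), pp.~779--800.

\bibitem{ABS} {\sc H. Attouch, J. Bolte, and B. F. Svaiter}, {\em Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{BDLM} {\sc J. Bolte, A. Daniilidis, O. Ley, and L. Mazet}, {\em Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp.~3319--3363.

\bibitem{BM} {\sc J. V. Burke and J. J. Mor\'e}, {\em On the identification of active constraints}, SIAM J. Numer. Anal., 25 (1988), pp.~1197--1211.

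\bibitem{DDDL} {\sc A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant}, {\em Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal., 25 (2015), pp.~1211--1239.

\bibitem{DDD} {\sc A. Daniilidis, R. Deville, and E. Durand-Cartagena}, {\em Metric and geometric relaxations of self-contracted curves}, J. Optim. Theory Appl., 182 (2019), pp.~81--109.

\bibitem{Dudley} {\sc R. M. Dudley}, {\em Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974), pp.~227--236.

\bibitem{FL} {\sc P. Felzenszwalb and H. Lee}, {\em Projected subgradient ascent for convex maximization}, arXiv:2511.00741, 2025.

\bibitem{HPZ} {\sc W. W. Hager, D. T. Phan, and J. Zhu}, {\em Projection algorithms for nonconvex minimization with application to sparse principal component analysis}, J. Global Optim., 65 (2016), pp.~657--676; arXiv:1404.4132.

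\bibitem{Josz} {\sc C. Josz}, {\em Global convergence of the gradient method for functions definable in o-minimal structures}, arXiv:2303.03534, 2023.

\bibitem{JNRS} {\sc M. Journ\'ee, Y. Nesterov, P. Richt\'arik, and R. Sepulchre}, {\em Generalized power method for sparse principal component analysis}, J. Mach. Learn. Res., 11 (2010), pp.~517--553.

\bibitem{LT} {\sc R. Luss and M. Teboulle}, {\em Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint}, SIAM Rev., 55 (2013), pp.~65--98.

\bibitem{Mang} {\sc O. L. Mangasarian}, {\em Machine learning via polyhedral concave minimization}, in Applied Mathematics and Parallel Computing, Physica-Verlag, 1996, pp.~175--188.

\bibitem{MP} {\sc P. Manselli and C. Pucci}, {\em Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata, 38 (1991), pp.~211--227.

\bibitem{OW} {\sc G. Olikier and I. Waldspurger}, {\em Projected gradient descent accumulates at Bouligand stationary points}, arXiv:2403.02530, 2024.

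\bibitem{ST} {\sc E. Stepanov and Y. Teplitskaya}, {\em Self-contracted curves have finite length}, J. London Math. Soc., 96 (2017), pp.~455--481.

\bibitem{YZ} {\sc X.-T. Yuan and T. Zhang}, {\em Truncated power method for sparse eigenvalue problems}, J. Mach. Learn. Res., 14 (2013), pp.~899--925.

\end{thebibliography}
\end{document}
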